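# Full convergence for convex multiobjective optimization problems when only the existence of a solution is assumed

Claude

*Autonomous unpublished manuscript*

**Abstract** For one smooth convex objective, the projected gradient method converges as soon as a minimizer exists. Its multiobjective versions, monotone or not, are known to converge under a stronger completeness hypothesis. We study what can be guaranteed for smooth convex multiobjective problems when only the existence of a solution is assumed. We give a method, built from projected gradient steps, that converges to a weak Pareto point whenever there is one. A variant converges to a properly Pareto point whenever there is one. For two or more objectives we then prove three impossibility results. First, no first-order method of descent type has either property; this covers the monotone, max-type and average-type line searches. Second, no first-order method, even a randomized one, approaches the Pareto set whenever that set is nonempty. Third, under polyhedral constraints, no deterministic first-order method has a dimension-free complexity bound for approximate stationarity that depends only on the accuracy, the Lipschitz constant of the gradients and the distance to a solution.

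**Keywords** Multiobjective optimization · Projected gradient methods · Nonmonotone line search · Full convergence · Oracle lower bounds

## 1 Introduction

The subject of this paper is the convex multiobjective optimization problem (MOP)

$$\text{Minimize } F(x) \text{ subject to } x\in C. \tag{1}$$

Throughout, $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F_1,\dots,F_r:\mathbb R^n\to\mathbb R$ are convex and continuously differentiable.

A point $z\in C$ is a *weak Pareto* point if no $x\in C$ satisfies $F(x)<F(z)$. It is a *Pareto* point if $x\in C$ and $F(x)\le F(z)$ force $F(x)=F(z)$. Let $\Sigma$ be the unit simplex of $\mathbb R^r$ and put $f_w=\sum_i w_iF_i$. By convexity, the weak Pareto points are the minimizers over $C$ of the functions $f_w$, $w\in\Sigma$. The minimizers with $w>0$ are the *properly Pareto* points of Geoffrion [7], and each of them is a Pareto point.

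When $r=1$, the gradient and projected gradient methods converge provided only that a minimizer exists [3,13]. The vector extensions of this theorem [2,6,9,10] rest on a completeness hypothesis: decreasing sequences in $F(C)$ must be bounded below by an element of $F(C)$. Fazzio and Schuverdt [4] combined the projected gradient direction with the nonmonotone line search of Zhang and Hager [24], which compares trial values with a reference vector $C^k$. They proved full convergence to a weak Pareto point when

$$L=\{x\in C: F(x)\le C^k \text{ for all } k\} \tag{2}$$

is nonempty. They also remarked that $L\neq\emptyset$ if $F$ is linear, if $F(C)$ is convex, or if the problem has a solution.

That remark would give the exact analogue of the scalar theorem, but it is not correct. Take

$$F(x)=(x_1,x_2),\qquad C=\{x\in\mathbb R^3: x_3\ge1,\ x_1+x_2\ge x_2^2/x_3\}.$$

Then $F(C)=\{y:y_1+y_2>0\}\cup\{0\}$, so Pareto points exist and every weak Pareto point has value $0$. From $x^0=(2,-1,1)$ the line search enforces $F_2(x^k)\le-1$, and no solution can be approached.

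One might blame this on the starting point or on the particular algorithm. We therefore ask the question for all algorithms: *what can be guaranteed when one knows only that (1) has a solution?* Our answers are the following.

1. Full convergence is attainable. A method built from projected gradient steps converges to a weak Pareto point if one exists, and tends to infinity otherwise. A variant converges to a properly Pareto point if one exists (Theorem 1).
2. It is not attainable by any first-order method of descent type, even if a properly Pareto point strictly dominates $x^0$ (Theorem 2). This class contains the monotone methods and those with max-type or average-type searches [4,11,16,24], whatever their directions and steplengths.
3. For Pareto points, which lie between the two notions in item 1, it is not attainable by any first-order method. Even convergence of the objective values to the Pareto front cannot be guaranteed. On a cube, no first-order method always converges to a Pareto point at least as good as $x^0$ (Theorem 3).
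4. With polyhedral constraints, the Lipschitz constant of the gradients and the distance to a solution give no dimension-free rate for any deterministic first-order method (Theorem 4).

Items 2–4 hold for every $r\ge2$ and fail for $r=1$. Items 2 and 3 allow randomization and use at most four variables.

To our knowledge these results are new. The known rates for convex MOP [5,21,22] involve a radius that depends on the limit of the run or on a whole portion of the solution set. The lower bounds of Sampaio [18] embed scalar instances, so they do not separate $r\ge2$ from $r=1$. The last part of item 3 also concerns convex bilevel optimization. There, Solodov [20] proved that the distance to a bounded solution set can be driven to zero, and Zhang et al. [23] proved a finite-time obstruction for zero-respecting methods. We show that no first-order method can guarantee convergence of the iterates to a solution.

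Several tools are borrowed. Our algorithm uses Tikhonov regularization, and its bookkeeping imitates the finite injury method of recursion theory [19]. Theorem 3 uses Baire's theorem and the idea that finiteness of a set cannot be decided in the limit [8]. Theorem 4 uses a resisting oracle [17], smoothed as in [12].

The algorithm is defined in Sect. 2 and analyzed in Sect. 3. Sections 4, 5 and 6 treat descent methods, Pareto points and rates. Section 7 contains the conclusions.

**Notation** Norms are Euclidean, and inequalities between vectors are componentwise. $JF$ is the Jacobian of $F$, $P_C$ is the projection onto $C$, and $t_+=\max\{t,0\}$. The Moreau envelope of a finite convex function $h$ is

$$\mathcal Mh(x)=\min_p\{h(p)+\tfrac12\|p-x\|^2\},$$

and the minimizer $p$ is the *proximal point* of $x$. We use the following standard facts [1]. The envelope is convex, has a 1-Lipschitz gradient, and satisfies $\nabla\mathcal Mh(x)=x-p\in\partial h(p)$ and $\mathcal Mh\le h$. It has the same infimum and minimizers as $h$, and it is Lipschitz if $h$ is.

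## 2 The anchored projected gradient method for MOP

For $x\in C$ and $\beta>0$, let $v_\beta(x)$ and $\theta_\beta(x)$ be the solution and the optimal value of

$$\min_{v\in C-x}\ \beta\max_i\langle\nabla F_i(x),v\rangle+\tfrac12\|v\|^2 .$$

By minimax duality there is $w\in\Sigma$ such that

$$x+v_\beta(x)=P_C\big(x-\beta\nabla f_w(x)\big). \tag{3}$$

The nonmonotone projected gradient method (NPG) of [4] sets $x^{k+1}=x^k+\alpha_kv_{\beta_k}(x^k)$, with $\beta_k$ in a compact subinterval of $(0,\infty)$. Given $\sigma\in(0,1)$, the step $\alpha_k$ is the largest of $1,\frac12,\frac14,\dots$ for which

$$F(x^{k+1})\le C^k+\sigma\alpha_kJF(x^k)v_{\beta_k}(x^k).$$

Starting from $C^0=F(x^0)$ and $Q_0=1$, the reference vector is updated by

$$Q_{k+1}=\eta_kQ_k+1,\qquad C^{k+1}=C^k+\frac{F(x^{k+1})-C^k}{Q_{k+1}},\qquad \eta_k\in[0,1]. \tag{4}$$

Consequently $F(x^{k+1})\le C^{k+1}\le C^k$.

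**Proposition 1** ([4, Theorem 3]) *If $\sup_k\eta_k<1$ and the set (2) is nonempty, then NPG stops at, or converges to, a weak Pareto point.*

### 2.1 The regularized subproblems

We apply NPG only to scalar problems. Given $w\in\Sigma$, $c\in\mathbb R^n$ and an integer $k\ge1$, let $\hat x_k(w,c)$ be the unique minimizer over $C$ of

$$\phi(x)=f_w(x)+\frac1{2k}\|x-c\|^2 .$$

**Lemma 1** *Apply NPG with $\sup_l\eta_l<1$ to $\phi$ on $C$, and let $\theta_k$ denote the function $\theta_\beta$ of this problem for $\beta=k$. After finitely many steps an iterate $\xi$ satisfies $-2\theta_k(\xi)\le k^{-2}$. Every such $\xi$ lies within $1/k$ of $\hat x_k(w,c)$.*

*Proof* Write $\hat x=\hat x_k(w,c)$. Strong convexity and the optimality of $\hat x$ give, for $\xi\in C$,

$$\theta_k(\xi)\le k\langle\nabla\phi(\xi),\hat x-\xi\rangle+\tfrac12\|\hat x-\xi\|^2\le k\big(\phi(\hat x)-\phi(\xi)\big)\le-\tfrac12\|\hat x-\xi\|^2 .$$

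This proves the second assertion. The point $\hat x$ belongs to the set (2) of the scalar run, so NPG stops at or converges to $\hat x$. By (3), $\theta_k$ is continuous and vanishes at $\hat x$. The first assertion follows. □

### 2.2 The anchored multiobjective projected gradient algorithm

The algorithm has two versions, determined by a continuous function $\kappa:\Sigma\to[0,\infty]$:

$$\kappa(w)=0\quad\text{(weak version)},\qquad \kappa(w)=1/\min_iw_i\quad\text{(proper version)}.$$

Define

$$S=\Big\{(z,\kappa(w)):\ w\in\Sigma,\ \kappa(w)<\infty,\ z\in\operatorname*{argmin}_Cf_w\Big\}\subseteq\mathbb R^n\times\mathbb R .$$

The projection of $S$ onto $\mathbb R^n$ is the set of weak Pareto points in the first version, and the set of properly Pareto points in the second.

For each $k\ge1$, fix a finite set $\Sigma_k\subset\Sigma$ of strictly positive weights such that every point of $\Sigma$ is within $k^{-2}$ of $\Sigma_k$. Given $a=(c,\tau)\in\mathbb R^n\times\mathbb R$, use Lemma 1 to compute, for each $w\in\Sigma_k$, a point $\xi_w\in C$ within $1/k$ of $\hat x_k(w,c)$. Let $T_k(a)$ be a pair $(\xi_w,\kappa(w))$ nearest to $a$.

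For large $k$, the map $T_k$ acts like a projection onto $S$. This set need not be convex, and we cannot tell when $k$ is large enough. The algorithm therefore keeps a list of increasingly precise guesses, called anchors, and tests all of them again at every iteration.

**Algorithm 2.1** Take $x^0\in C$. Set $a_0=(x^0,0)$, $m=0$ and $k=1$.

1. *Probe the anchors.* Compute $p_j=T_k(a_j)$ for $j=0,\dots,m$.
2. *Test the anchors.* Let $\ell_k$ be the largest $\ell\in\{0,\dots,m\}$ such that $\|p_j-a_j\|\le2^{-j}$ for all $1\le j\le\ell$.
3. *Update the list.* Delete the anchors with index larger than $\ell_k$. Set $m=\ell_k+1$ and $a_m=p_{\ell_k}$.
4. Let $x^k$ be the $\mathbb R^n$-component of $a_m$. Increase $k$ by one and return to Step 1.

For $j\ge1$, the anchor $a_{j+1}$ is created only when $a_j$ has just passed its test, and it is deleted whenever $a_j$ is. Hence at all times

$$\|a_{j+1}-a_j\|\le2^{-j}\qquad(1\le j<m). \tag{5}$$

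## 3 Convergence analysis

The next lemma holds for every permitted choice of the points $\xi_w$.

**Lemma 2**

(a) *For each $\bar z\in S$ there are numbers $e_k\to0$ such that $\|T_k(a)-a\|\le\|\bar z-a\|+e_k$ for all $a$ and $k$.*

(b) *For fixed $a$, every accumulation point of $\{T_k(a)\}$ belongs to $S$. Moreover, $S$ is closed.*

*Proof* (a) Write $\bar z=(z,\kappa(w^*))$, where $z$ minimizes $f_{w^*}$ over $C$, and write $a=(c,\tau)$. Choose $w=w^k\in\Sigma_k$ within $k^{-2}$ of $w^*$. Put $x=\hat x_k(w,c)$ and

$$b=k\big(\nabla f_w(z)-\nabla f_{w^*}(z)\big),\qquad\text{so that}\quad\|b\|\le\|JF(z)\|/k .$$

Using in turn the optimality of $x$, the monotonicity of $\nabla f_w$ and the optimality of $z$, we get

$$\langle x-c,x-z\rangle\le-k\langle\nabla f_w(x),x-z\rangle\le-k\langle\nabla f_w(z),x-z\rangle\le-\langle b,x-z\rangle .$$

With $c'=c-b$, this says $\langle x-c',x-z\rangle\le0$, which implies $\|x-c'\|\le\|z-c'\|$. Therefore $\|x-c\|\le\|z-c\|+2\|b\|$. The assertion holds with

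$$e_k=\frac{2\|JF(z)\|+1}{k}+|\kappa(w^k)-\kappa(w^*)| .$$

(b) Suppose that $T_k(a)=(\xi_{w^k},\kappa(w^k))\to(z,\tau')$ along a subsequence. We may assume that $w^k\to w$, and then $\kappa(w)=\tau'<\infty$. The points $\hat x_k(w^k,c)$ also tend to $z$, and for each $x\in C$

$$f_{w^k}\big(\hat x_k(w^k,c)\big)\le f_{w^k}(x)+\frac1{2k}\|x-c\|^2 .$$

In the limit $f_w(z)\le f_w(x)$, so $(z,\tau')\in S$. The same passage to the limit, without the quadratic term, shows that $S$ is closed. □

We can now prove that the existence of a solution suffices for Algorithm 2.1.

**Theorem 1** *Let the components of $F$ be convex and continuously differentiable, let $C$ be closed and convex, and let $x^0\in C$.*

(a) *If (1) has a weak Pareto point, the weak version of Algorithm 2.1 converges to one. Otherwise $\|x^k\|\to\infty$.*

(b) *If (1) has a properly Pareto point, the proper version converges to one.*

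*Proof* Suppose that $S\ne\emptyset$. We show by induction on $j$ that $\ell_k\ge j$ for all large $k$. This is trivial for $j=0$.

Assume it for $j$. From some iteration on, $a_j$ is constant and an anchor $a_{j+1}$ is present. Suppose that $\ell_k=j$ at infinitely many later iterations, and list all of them as $k_1<k_2<\cdots$. At iteration $k_i$, the anchor $a_{j+1}$ receives the value $b_i=T_{k_i}(a_j)$. It keeps this value until it fails its test at iteration $k_{i+1}$. Thus

$$\|T_{k_{i+1}}(b_i)-b_i\|>2^{-j-1}\quad\text{for all } i. \tag{6}$$

By Lemma 2(a), $\{b_i\}$ is bounded. By Lemma 2(b), a subsequence converges to some $\bar z\in S$. Applying Lemma 2(a) with this $\bar z$ bounds the left side of (6) by $\|\bar z-b_i\|+e_{k_{i+1}}$, which tends to zero along the subsequence. This contradiction completes the induction.

Each anchor therefore reaches a final value $\bar a_j$. By (5), $\{\bar a_j\}$ converges to some $\bar a$. Again by (5), for each $j\ge1$ the last anchor of the list eventually stays within $2^{1-j}$ of $\bar a_j$. Hence the last anchor converges to $\bar a$.

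For $j\ge1$ we have $\|T_k(\bar a_j)-\bar a_j\|\le2^{-j}$ for all large $k$. Lemma 2(b) then gives $\operatorname{dist}(\bar a_j,S)\le2^{-j}$. Since $S$ is closed, $\bar a\in S$. This proves both convergence statements.

Finally, suppose that $S=\emptyset$ in the weak version. By Lemma 2(b), $\|T_k(a)\|\to\infty$ for each fixed $a$. Every value of $a_1$ is therefore eventually deleted and replaced by a new point $T_k(a_0)$, so $\|a_1\|\to\infty$. By (5), the last anchor $(x^k,0)$ is within distance $1$ of $a_1$. Thus $\|x^k\|\to\infty$. □

Algorithm 2.1 can abandon an iterate, at any time, for one that is much worse in some objective. The next section shows that such freedom is necessary.

## 4 The descent case

A *first-order method* is given $C$ and $x^0$. It queries an oracle that returns $(F(x),JF(x))$ at points $x\in\mathbb R^n$, each chosen as an arbitrary function of the earlier answers. It announces iterates $x^1,x^2,\dots$, each after finitely many queries. We may assume that every iterate is queried, and that a method that stops repeats its last iterate.

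The method may use a random seed. Its queries and announcements are then assumed to be measurable functions of the seed.

A method is of *descent type* if, together with $x^k$, it announces a vector $C^k\in\mathbb R^r$ such that, on every problem:

- **(D1)** $\limsup_{j\to\infty}F_i(x^j)\le C_i^k$ for all $i$ and $k$;
- **(D2)** $C^k\to F(\bar x)$ whenever $x^k\to\bar x$.

Monotone methods qualify, with $C^k=F(x^k)$. So do max-type methods with bounded memory, with $C^k$ the componentwise maximum of the stored values.

The average (4) qualifies for all $\eta_k\in[0,1]$. Condition (D1) is clear. If $x^k\to\bar x$, then $C^k$ decreases to a vector $\bar C\ge F(\bar x)$. Since $Q_{k+1}\le k+2$, a strict inequality $\bar C_i>F_i(\bar x)$ would give $C_i^k\to-\infty$ by (4). This proves (D2).

From now on we state the results for $r=2$. They extend to every $r\ge2$ by repeating an objective.

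### 4.1 Problems that a method cannot tell apart

A *dictionary* is a countable family $\mathcal D$ of nonnegative convex functions on $\mathbb R^3$, with a common Lipschitz constant, such that:

- **(H1)** for each ball and each $\varepsilon>0$, all but finitely many $\varphi\in\mathcal D$ are smaller than $\varepsilon$ on the ball;
- **(H2)** if $\varphi\in\mathcal D$ and $\varphi(p)=0$, then $\varphi(q)\le\|q-p\|^2$ for all $q$.

For $A\subseteq\mathcal D$, put

$$h_A=\sup_{\varphi\in A}\varphi\quad(h_\emptyset=0),\qquad g_A=\mathcal Mh_A .$$

The zeros of $g_A$ are the common zeros of the members of $A$. We write $A_l\to A$ if, for each finite $E\subseteq\mathcal D$, we have $A_l\cap E=A\cap E$ for all large $l$.

**Lemma 3** *If $g_A(x)>0$, there is a finite set $E\subseteq\mathcal D$ such that $g_B(x)=g_A(x)$ and $\nabla g_B(x)=\nabla g_A(x)$ whenever $B\cap E=A\cap E$.*

*Proof* Let $p$ be the proximal point of $x$ for $h_A$. If $h_A(p)=0$, then (H2) gives $\partial h_A(p)=\{0\}$. This would imply $x=p$ and $g_A(x)=0$. Hence $h_A>\varepsilon$ on some ball around $p$, for some $\varepsilon>0$.

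Let $E$ consist of the members of $\mathcal D$ that reach $\varepsilon$ on this ball. It is finite by (H1). If $B\cap E=A\cap E$, then $h_B=h_A$ on the ball. So $p$ is a local, and hence global, minimizer of $h_B+\frac12\|\cdot-x\|^2$. Both equalities follow. □

A query at a zero of $g_A$ may reveal infinitely many facts about $A$. We prevent this by hiding the zeros in an unknown plane.

Let $\rho(t)=\sqrt{1+t_+^2}-1$. This function is convex, nondecreasing and 1-Lipschitz, vanishes exactly for $t\le0$, and satisfies $\rho(t)\le t_+^2/2$. Let $s(x)$ be either the constant $1$ or the coordinate $x_3$. Enumerate the rationals of $(0,1)$ as $q_1,q_2,\dots$. All our dictionaries contain the *cut functions*

$$\varphi_j^\pm(x)=2^{-j}\rho\big(\pm(x_1-q_js(x))\big).$$

For irrational $\zeta\in(0,1)$, let

$$Z_\zeta=\{\varphi_j^+:q_j>\zeta\}\cup\{\varphi_j^-:q_j<\zeta\}.$$

The common zeros of $Z_\zeta$ are the points with $x_1=\zeta s(x)$ and $s(x)\ge0$.

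Call $A\supseteq Z_\zeta$ *admissible* if every zero $x$ of $g_A$ with $s(x)=0$ is a zero of all members of $\mathcal D$. When $s\equiv1$, every $A\supseteq Z_\zeta$ is admissible.

**Lemma 4** *Attach a problem (1) to each $A\subseteq\mathcal D$, with $C$ and $x^0$ independent of $A$. Suppose that $(F(x),JF(x))$ is a fixed function of $x$ and of the value and gradient of $g_A$ at $(x_1,x_2,x_3)$.*

*For every first-order method there is an irrational $\zeta\in(0,1)$ such that, for almost every seed, the following holds. If $A\supseteq Z_\zeta$ is admissible, $A_l\to A$ and $N\in\mathbb N$, then the first $N$ queries and answers on $A_l$ coincide with those on $A$ for all large $l$.*

*Proof* Consider all queries made on all finite sets $A$. They form a countable family of random vectors. For each such query $x$, the event $\{s(x)\ne0,\ x_1=\zeta s(x)\}$ has positive probability for at most countably many $\zeta$. Choose an irrational $\zeta\in(0,1)$ for which all these events are null, and fix a seed outside their union.

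Let $A\supseteq Z_\zeta$ be admissible. We show by induction on $N$ that there is a finite set $E_N$ such that the first $N$ queries and answers are the same for all $B$ with $B\cap E_N=A\cap E_N$. Take $E_0=\emptyset$.

Given $E_N$, the next query $x$ is the same for all these $B$. In particular, it is a query made on the finite set $A\cap E_N$. If $g_A(x)>0$, enlarge $E_N$ by the set given by Lemma 3. If $g_A(x)=0$, then $x_1=\zeta s(x)$, so $s(x)=0$ by the choice of the seed. By admissibility, every $g_B$ vanishes at $x$, and so does its gradient. In this case take $E_{N+1}=E_N$. □

### 4.2 Failure of all descent methods

We will use the nonnegative convex Lipschitz function

$$\gamma(u,t)=\sqrt{u^2+t^2}-t .$$

It vanishes exactly when $u=0$ and $t\ge0$. For every $u$, it tends to zero as $t\to\infty$.

**Theorem 2** *Let $C=\mathbb R^3$ and $x^0=(0,4,0)$. For every first-order method of descent type there are two nonnegative convex objectives with 2-Lipschitz gradients such that:*

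(a) *some properly Pareto point $z$ satisfies $F(z)<F(x^0)$;*

(b) *with positive probability (surely, for a deterministic method), the iterates do not converge to a weak Pareto point.*

*Proof* Take $s\equiv1$. Let $\mathcal D$ consist of the cut functions and the functions

$$\psi_{j,a}(x)=2^{-j}\big(1+\gamma(x_2-a,x_3)\big),\qquad j\ge1,\quad a=\pm\tfrac12 .$$

The latter have no zeros, so they satisfy (H2) trivially. Attach to $A$ the objectives

$$F_1=g_A+\tfrac12(x_2-1)^2,\qquad F_2=g_A+\tfrac12(x_2+1)^2 ,$$

and take $\zeta$ from Lemma 4. In all cases $F(x^0)\ge(9/2,25/2)$.

For $A=Z_\zeta$, the weak Pareto points are those with $x_1=\zeta$ and $|x_2|\le1$. At each of them, one objective is at most $1/2$. Assertion (a) holds with $z=(\zeta,0,0)$.

Now consider $A_{j,a}=Z_\zeta\cup\{\psi_{j,a}\}$, and drop the subscript of $g$ and $h$. We have $2^{-j}\le g\le h$, and $h(\zeta,x_2,x_3)\to2^{-j}$ as $x_3\to\infty$. Thus

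$$\inf_{x_1,x_3}g(x_1,x_2,x_3)=2^{-j}\quad\text{for every }x_2 .$$

A weak Pareto point must attain this infimum, since otherwise changing $(x_1,x_3)$ would decrease both objectives. It therefore minimizes $g$, and hence $h$, which forces $x_2=a$. So every weak Pareto point has the value

$$2^{-j}(1,1)+\begin{cases}(1/8,\ 9/8),&a=1/2,\\ (9/8,\ 1/8),&a=-1/2.\end{cases} \tag{7}$$

Moreover, $z=(\zeta,a,0)$ minimizes $f_w$ for $w=\frac12(1+a,1-a)$. Hence (a) holds for these problems too.

If (b) holds for $A=Z_\zeta$, we are done. Otherwise, (D2) shows that on that problem, almost surely, some $C^k_i$ is smaller than $1$. Fix $i$ such that the event

$$\{C_i^k<1\text{ for some }k\} \tag{8}$$

has positive probability. Choose $a$ so that the $i$-th component of (7) exceeds $1$.

We have $A_{j,a}\to Z_\zeta$ as $j\to\infty$. By Lemma 4, almost every seed that produces (8) on $Z_\zeta$ also produces it on $A_{j,a}$ for all large $j$. Hence, for some $j$, the event (8) has positive probability on $A_{j,a}$. On this event, (D1) gives $\limsup_lF_i(x^l)<1$. By (7), no accumulation point is a weak Pareto point. □

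In particular, consider NPG with $\sup_k\eta_k<1$ and any deterministic first-order rule for $\beta_k$ and $\eta_k$. On the problem given by Theorem 2, Proposition 1 forces $L=\emptyset$. Any accumulation point would belong to $L$, so $\|x^k\|\to\infty$.

The remark in [4] does hold under an additional hypothesis, by a classical argument. Suppose that $U=F(C)+\mathbb R^r_+$ is closed and that a Pareto point $z$ exists. The vectors $C^k$ form a nonincreasing sequence in $U$. If it were unbounded, $U$ would have a nonzero recession direction $d\le0$, and $F(z)+d\in U$ would contradict the choice of $z$. So $\{C^k\}$ converges in $U$, which means that $L\neq\emptyset$. By Theorem 2, no choice of directions or steplengths lets a descent method dispense with such an additional hypothesis.

## 5 The Pareto case

We now drop every descent requirement. Let $\mathcal P$ denote the set of Pareto points of (1). We use Baire's theorem [14, Sect. 24]: a pointwise limit of continuous real functions on $\{0,1\}^{\mathbb N}$ has a point of continuity. In particular, such a limit cannot equal two different constants on two dense sets.

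**Theorem 3** *Consider problems with two convex objectives whose gradients are Lipschitz.*

(a) *Let $C=\mathbb R^4$ and fix $x^0$. No first-order method achieves $\operatorname{dist}(x^k,\mathcal P)\to0$ almost surely on every such problem with $\mathcal P\ne\emptyset$. The same is true for $\operatorname{dist}(F(x^k),F(\mathcal P))\to0$.*

(b) *Let $C=[-2,2]^3$ and $x^0=0$. No first-order method converges almost surely, on every such problem, to a Pareto point $z$ with $F(z)\le F(x^0)$.*

*Proof* In both parts, $\mathcal D$ consists of the cut functions and of further functions $\chi_0,\chi_1,\dots$ defined below. Given a method, take $\zeta$ from Lemma 4. For $J\subseteq\{1,2,\dots\}$, put

$$A(J)=Z_\zeta\cup\{\chi_0\}\cup\{\chi_j:j\in J\}.$$

These sets will be admissible. Identify the sets $J$ with the points of $\{0,1\}^{\mathbb N}$. Let $Y_k(J)$ be a fixed coordinate of $x^k$, or of $F(x^k)$, in the run on $A(J)$. By Lemma 4 and dominated convergence, each function

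$$\Phi_k(J)=\mathbb E\,[\arctan Y_k(J)]$$

is continuous.

(a) Take $s\equiv1$ and

$$\chi_0=\rho(-1-x_3),\qquad\chi_j=2^{-j}\rho(-x_2/j-x_3)\quad(j\ge1).$$

The zero set of $g_{A(J)}$ is

$$K_J=\{x\in\mathbb R^3:\ x_1=\zeta,\ x_3\ge-1,\ x_3\ge-x_2/j\text{ for all }j\in J\}.$$

If $J$ is finite, the minimum of $x_3$ on $K_J$ is $-1$, attained for large $x_2$. If $J$ is infinite, letting $j\to\infty$ shows that $x_3\ge0$ on $K_J$. The minimum is then $0$, attained at $(\zeta,0,0)$. Denote the minimum by $\mu_J$ in both cases.

Let $G=\mathcal M\gamma$. Attach to $A$ the objectives

$$F_1(x)=g_A(x_1,x_2,x_3),\qquad F_2(x)=x_3+G(F_1(x),x_4).$$

The function $G$ is convex and even in its first argument, so it is nondecreasing in that argument on $[0,\infty)$. Hence $F_2$ is convex. Both $G$ and $g_A$ are Lipschitz with Lipschitz gradients, so $\nabla F_2$ is Lipschitz.

Take $A=A(J)$. If $F_1(x)>0$, then $G(F_1(x),x_4)>0$, while $G(F_1(x),t)\to0$ as $t\to\infty$. Increasing $x_4$ sufficiently thus decreases $F_2$ and leaves $F_1$ unchanged, so $x\notin\mathcal P$. The Pareto points are therefore the minimizers of $F_2$ on $\{F_1=0\}$:

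$$\mathcal P=\{x:\ (x_1,x_2,x_3)\in K_J,\ x_3=\mu_J,\ x_4\ge0\}\neq\emptyset,\qquad F(\mathcal P)=\{(0,\mu_J)\}.$$

Suppose that the method has the first or the second property in (a). Take $Y_k=x_3^k$ or $Y_k=F_2(x^k)$, respectively. Then $\Phi_k(J)\to-\pi/4$ for finite $J$, and $\Phi_k(J)\to0$ for infinite $J$. Both classes are dense, which contradicts Baire's theorem.

(b) Take $s(x)=x_3$ and

$$\chi_0=\rho(|x_2|-1),\qquad\chi_j=2^{-j}\rho\big(x_3-c_j(x_2)\big),\qquad c_j(t)=1+3^{-j}\big(2+(-1)^jt\big).$$

On $[-1,1]$ we have $1\le c_{j+1}\le c_j\le2$. A zero of $g_{A(J)}$ with $x_3=0$ has $x_1=0$ and $|x_2|\le1$, and all members of $\mathcal D$ vanish there. So $A(J)$ is admissible.

Attach to $A$ the objectives $F=(g_A,-x_3)$. Then $F(x^0)=0$. For $A=A(J)$, the feasible points with $F(x)\le F(x^0)$ are the points of $C$ with

$$x_1=\zeta x_3,\qquad|x_2|\le1,\qquad x_3\ge0,\qquad x_3\le c_j(x_2)\ \ (j\in J).$$

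The Pareto points among them are those that maximize $x_3$. If $J$ is finite and nonempty, this maximizer is unique and has $x_2=(-1)^{\max J}$.

Suppose that the method converges as in (b), and take $Y_k=x^k_2$. Then $\Phi_k(J)$ converges for every $J$. For finite nonempty $J$, the limit is $\pi/4$ or $-\pi/4$ according to the parity of $\max J$. Both classes are dense, which again contradicts Baire's theorem. □

In the problems of part (b), $x^0$ already minimizes $F_1$, and the required limits are exactly the minimizers of $F_2$ over $\operatorname{argmin}_CF_1$. This gives the following consequence.

**Corollary 1** *No first-order method converges almost surely to a solution of every bilevel problem*

$$\text{Minimize } F_2(x)\ \text{ subject to } x\in\operatorname*{argmin}_{[-2,2]^3}F_1$$

*with $F_2$ linear and $F_1$ convex with a 1-Lipschitz gradient, even when it is given a minimizer of $F_1$.*

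## 6 Rates of convergence

For $r=1$, suppose that the gradient is 1-Lipschitz and that a minimizer lies within distance $R$ of $x^0$. Then $O(\sqrt{R/\varepsilon})$ queries suffice to make the projected gradient smaller than $\varepsilon\le R$, in every dimension [15]. For two objectives, these data do not bound the work needed to reach even a fixed accuracy.

**Theorem 4** *For every $N\ge1$ there are a polyhedron $C\subset\mathbb R^{36N}$ and a point $x^0\in C$ with the following property. For each deterministic first-order method there are two convex objectives with 1-Lipschitz gradients such that:*

(a) *some properly Pareto point $x^*$ satisfies $\|x^*-x^0\|=3/2$ and $F(x^*)<F(x^0)$;*

(b) *every feasible point $x$ among the first $N$ queries satisfies $\|v_1(x)\|\ge1/8$.*

*Proof* Let $M=17N$ and $K=M^3$. Write $x=(y,u,z)\in\mathbb R^M\times\mathbb R^M\times\mathbb R^{2N}$. Index the coordinates of $\mathbb R^M$ by $0,\dots,M-1$, with unit vectors $\mathbf e_j$. Set

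$$C=\Big\{y\ge0,\ \sum_jy_j=1,\ 0\le u_j\le Ky_j\text{ for all }j\Big\},\qquad x^0=(\mathbf e_0,0,0).$$

Let $a^0=(M^2,M^2)$ and $a^j=(j^2,(M-j)^2)$ for $j\ge1$. The objectives are

$$F_i(x)=K\sum_ja_i^jy_j-\frac12\sum_ju_j+\mathcal Mh(u,z),\qquad i=1,2,$$

where the convex function $h$ is constructed as follows.

*Construction of $h$.* When the $t$-th query $(y^t,u^t,z^t)$ arrives, $t\le N$, choose a unit vector $d_t\in\mathbb R^{2N}$ orthogonal to $d_1,\dots,d_{t-1}$ and to $z^1,\dots,z^t$. Put

$$l_t(u,z)=\sum_ju_j+\sqrt N\langle d_t,z\rangle-tN,\qquad h_t=\max\{\|u\|/4,\ l_1,\dots,l_t\},$$

and answer the query with $h_t$ in place of $h$.

Let $(\tilde u^t,\tilde z^t)$ be the proximal point of $(u^t,z^t)$ for $h_t$. By the rule for the subdifferential of a maximum,

$$\nabla\mathcal Mh_t(u^t,z^t)=(u^t-\tilde u^t,\ z^t-\tilde z^t)=\Big((1-\lambda)b+\lambda\mathbf 1,\ \sqrt N\sum_{\tau\le t}\lambda_\tau d_\tau\Big). \tag{9}$$

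Here $\|b\|\le1/4$, $\lambda_\tau\ge0$ and $\lambda=\sum_\tau\lambda_\tau\le1$. Moreover, $\lambda=1$ if $\|\tilde u^t\|/4<h_t(\tilde u^t,\tilde z^t)$. By (9) and the orthogonality conditions,

$$l_t(\tilde u^t,\tilde z^t)\ge\sum_j\tilde u^t_j-(t+1)N\ge l_\tau(\tilde u^t,\tilde z^t)\qquad(t<\tau\le N), \tag{10}$$

where the first inequality holds for $t=N$ as well.

For each $t$, at most $15$ indices $j$ satisfy $\tilde u_j^t>\|\tilde u^t\|/4$. Since $15N<M-1$, there is an index $m\in\{1,\dots,M-1\}$ with $\tilde u_m^t\le\|\tilde u^t\|/4$ for all $t\le N$. Define

$$h=\max\{h_N,\ u_m\}.$$

Then $h\ge h_t$. By (10) and the choice of $m$, equality holds at $(\tilde u^t,\tilde z^t)$. Hence $h$ and $h_t$ give the same proximal point and the same envelope value at $(u^t,z^t)$. All the answers are therefore correct for $h$.

*Proof of (a).* Let $x^*=(\mathbf e_m,\mathbf e_m/2,0)\in C$, so that $\|x^*-x^0\|=3/2$. We have $h(0,0)=0$ and $h\ge\max\{0,u_m\}\ge u_m/2$. Thus $(\mathbf e_m/2,0)\in\partial h(0,0)$. It follows that, at $(\mathbf e_m/2,0)$, the envelope $\mathcal Mh$ has value $1/8$ and gradient $(\mathbf e_m/2,0)$. In particular,

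$$F_i(x^*)=Ka_i^m-\tfrac18<KM^2=F_i(x^0).$$

Take $w=(1-m/M,\ m/M)>0$. Then $\langle w,a^j-a^m\rangle=(j-m)^2$ for $j\ge1$, and $\langle w,a^0-a^m\rangle\ge1$. For every $x\in C$,

$$\langle\nabla f_w(x^*),x-x^*\rangle=\sum_{j\ne m}\Big(K\langle w,a^j-a^m\rangle y_j-\tfrac12u_j\Big)\ge0 .$$

So $x^*$ minimizes $f_w$ over $C$.

*Proof of (b).* Let the $t$-th query $x=(y,u,z)$ be feasible, and suppose that $v=v_1(x)$ has norm less than $1/8$. Write $x+v=(y',u',z')$. The variable $z$ is unconstrained, so (3) and (9) give

$$\tfrac18>\|z'-z\|=\sqrt N\Big(\sum_\tau\lambda_\tau^2\Big)^{1/2}\ge\lambda .$$

Choose $j$ with $y_j'\ge1/M$. If $u_j'<Ky_j'$, the coordinate $u'_j$ can be increased within $C$. The optimality condition for the projection (3) then yields

$$u_j'-u_j\ge-\frac{\partial f_w}{\partial u_j}(x)\ge\tfrac12-\tfrac14-\lambda>\tfrac18 ,$$

where $w$ is now the weight in (3). This is impossible. Hence $u_j'=Ky_j'\ge M^2$, and so $\|u\|_1=\sum_iu_i\ge M^2-1$.

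By (9), every coordinate of $u-\tilde u^t$ has absolute value at most $1$. The first inequality in (10) now gives

$$l_t(\tilde u^t,\tilde z^t)-\tfrac14\|\tilde u^t\|\ge\tfrac34\|u\|_1-\tfrac54M-(N+1)N>0 .$$

Therefore $\lambda=1$, contradicting $\lambda<1/8$. □

The points in (b) are also far from optimal in value. Since the gradients are 1-Lipschitz, for both objectives

$$F_i(x+v_1(x))-F_i(x)\le\theta_1(x)\le-\tfrac12\|v_1(x)\|^2\le-\tfrac1{128}.$$

The size of the gradients in the construction grows polynomially with $N$. Theorem 4 therefore does not conflict with bounds that involve this size, an initial gap in the objective values, or the radius of a level set.

## 7 Conclusions

For smooth convex multiobjective problems, the existence of a weak Pareto point, or of a properly Pareto point, is enough for a suitable first-order method to converge to one. With two or more objectives, this cannot be guaranteed by a method of descent type, and the corresponding guarantee for Pareto points is impossible for every first-order method. Under polyhedral constraints, smoothness and the distance to a solution give no dimension-free rate for deterministic first-order methods.

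Algorithm 2.1 establishes what is possible, and we do not claim that it is efficient: with uniform grids and fixed $r$, iteration $k$ solves $O(k^{2r-1})$ scalar subproblems. Adaptive grids of weights deserve study. We have not determined the smallest dimensions in which Theorems 2 and 3 hold, nor whether Theorem 4 extends to randomized methods.
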